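# Gradient Directions Suffice for Optimal Stochastic Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized SGD with momentum discards the length of its update, but its momentum still depends on the length of every stochastic gradient. We ask what is possible when the optimizer sees only the direction of each minibatch gradient. For non-convex objectives with Lipschitz gradient and Hessian and noise of bounded variance, we give such a method that finds an $\epsilon$-critical point with $O(\epsilon^{-7/2})$ samples in $O(\epsilon^{-7/4})$ minibatches. Both bounds match the optimal ones for methods that see whole gradients, and neither involves logarithms or the dimension. Lengths do matter for the batch size. Every direction-only method needs some batches of size $\Omega(\epsilon^{-2})$, and with a constant batch size the optimal sample complexity rises to $\Theta(\epsilon^{-15/4})$.

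## 1 Non-Convex Stochastic Optimization from Directions

Many optimizers for neural networks normalize their updates (You et al., 2017). A common explanation, recalled by Cutkosky and Mehta (2020), is that on a non-convex objective the direction of the gradient is informative while its magnitude says little. In this paper we take that explanation literally and ask how much is lost if the optimizer never sees a magnitude.

The objective is $F(w)=\mathbb E[f(w,\xi)]$ on $\mathbb R^d$. Starting from $w_1$, we want an $\epsilon$-critical point, meaning an output $\hat w$ with $\mathbb E\|\nabla F(\hat w)\|\le\epsilon$. Norms are Euclidean norms and their operator norms. We assume that for all $w$ and $x$,

$$\|\nabla F(w)-\nabla F(x)\|\le L\|w-x\|,\tag{A1}$$

$$F(w)\ge0,\qquad F(w_1)\le R,\tag{A2}$$

$$\mathbb E[\nabla f(w,\xi)]=\nabla F(w),\qquad \mathbb E\|\nabla f(w,\xi)-\nabla F(w)\|^2\le\sigma^2,\tag{A3}$$

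$$\|\nabla^2F(w)-\nabla^2F(x)\|\le\rho\|w-x\|.\tag{A4}$$

Write $\mathsf N(a)=a/\|a\|$, and let $\mathsf N(0)$ be a fixed unit vector. A *direction query* with point $x$ and batch size $n$ draws $n$ fresh samples and returns only

$$\mathsf N\Big(\frac1n\sum_{i=1}^n\nabla f(x,\xi_i)\Big).$$

An algorithm is *direction-only* if it knows the constants above and has no other access to the problem. We count both its queries and its samples. Such an algorithm is unaffected if each minibatch gradient is multiplied by an arbitrary positive number. That number may even depend on the minibatch, as it does under clipping.

Under (A1)–(A3), SGD uses $O(\epsilon^{-4})$ samples (Ghadimi and Lan, 2013), which is optimal (Arjevani et al., 2023). The standard direction-only method is minibatch normalized SGD (Hazan et al., 2015). It attains the same sample count with $O(\epsilon^{-2})$ queries of batch size $O(\epsilon^{-2})$ (see Hübler et al., 2025).

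Assumption (A4) permits faster rates. Cutkosky and Mehta (2020) combined normalized momentum with the implicit gradient transport of Arnold et al. (2019), and their algorithm NIGT needs $O(\epsilon^{-7/2})$ samples at batch size one. Without noise, $O(\epsilon^{-7/4})$ gradients suffice (Li and Lin, 2023, removing a logarithm from Carmon et al., 2017). Patitucci et al. (2025), building on Cutkosky et al. (2023), obtained both terms of

$$O\left(\frac{RL^{1/2}\rho^{1/4}}{\epsilon^{7/4}}+\frac{R\rho^{1/2}\sigma^2}{\epsilon^{7/2}}\right)\tag{1}$$

with one algorithm. The first term is optimal (Zhou, 2026; Zhang et al., 2026). The second matches the lower bound of Arjevani et al. (2020), which is stated for zero-respecting algorithms.

All of these faster methods use magnitudes. NIGT averages gradients *before* normalizing, and both the cancellation of noise and the transport identity depend on that order. Averaging after normalizing is biased, and the weights it gives to different gradients are unknown.

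The closest work without magnitudes concerns comparison oracles. Wang et al. (2026) recover a rescaled Hessian from gradient directions at nearby points, and visit an $\epsilon$-critical point after $\tilde O(d^2\epsilon^{-3/2})$ noiseless comparisons. Each of their steps needs on the order of $d$ nearly exact directions. For minibatch directions, we know of no published dimension-free guarantee better than that of normalized SGD.

We show that a direction-only method attains (1), with a number of queries bounded by the first term alone. The noise need not be symmetric or light-tailed. The main idea is to make the gradient large on purpose, by displacing the query point along a direction of high curvature. The added gradient serves as a unit of length, and it makes normalization act almost linearly on the noise.

Section 2 shows that no direction-only method can avoid large batches entirely. Section 3 gives our algorithm and its analysis. Section 4 determines the cost of a constant batch size and treats heavy-tailed noise, and Section 5 lists open problems.

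## 2 Large Batches Are Unavoidable

Cutkosky and Mehta (2020) use skewed two-point noise to show that normalized SGD without momentum is biased. One might hope that a better algorithm could estimate this bias and remove it. A variant of their example rules this out. If the mean of the gradient is encoded only in the *size* of a rare spike, then small batches reveal nothing about the objective.

**Theorem 1.** *Suppose $\epsilon\le L^2/\rho$ and $13\epsilon^{3/2}\le R\sqrt\rho$, and let $\bar B\le\sigma^2/(162\epsilon^2)$ be a positive integer. In any dimension, consider a direction-only algorithm whose batch sizes never exceed $\bar B$. However many queries it makes, there is a problem satisfying (A1)–(A4) on which $\mathbb E\|\nabla F(\hat w)\|>\epsilon$.*

*Proof.* Let $x$ be the first coordinate of $w-w_1$, let $a=3\sqrt{\epsilon/\rho}$, and set

$$F_\pm=3\epsilon\sqrt{a^2+(x\mp a)^2}.$$

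Then $|F_\pm'|<3\epsilon$, $|F_\pm''|\le3\epsilon/a\le L$ and $|F_\pm'''|\le3\epsilon/a^2\le\rho$. The initial value is $3\sqrt2\,\epsilon a\le R$. Let $\xi$ be Bernoulli with mean $1/(2\bar B)$, and define

$$f_\pm=2\bar B\xi\,(F_\pm+6\epsilon x)-6\epsilon x.$$

Its mean is $F_\pm$, and its derivative has variance at most $2\bar B(9\epsilon)^2\le\sigma^2$.

If all samples in a batch are zero, the average derivative is $-6\epsilon$. Otherwise, since the batch size is at most $\bar B$, the average is at least $2(F_\pm'+6\epsilon)-6\epsilon>0$. The responses therefore do not depend on the objective, and $\hat w$ has the same distribution on both problems.

Every $x$ is at distance at least $a$ from one of $\pm a$, so $|F_+'(x)|+|F_-'(x)|\ge3\epsilon/\sqrt2>2\epsilon$. Taking expectations proves the claim for one of the two problems. ∎

## 3 Optimal Rates with Second-Order Smoothness

Set $D=\sqrt{\epsilon/\rho}$. Around the current iterate $w$, we describe the point $w+Dz$ by its coordinate $z$. Let $b=\nabla F(w)$ and $A=D\nabla^2F(w)$, and define

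$$g(z)=b+Az,\qquad Q(z)=\langle z,Az\rangle,\qquad q(z)=\langle b,z\rangle+\tfrac12Q(z).$$

By (A4) and Taylor's theorem,

$$\|\nabla F(w+Dz)-g(z)\|\le\frac\epsilon2\|z\|^2,\qquad\left|\frac{F(w+Dz)-F(w)}D-q(z)\right|\le\frac\epsilon6\|z\|^3.\tag{2}$$

To see how directions can determine lengths, take a unit vector $v$, called the *probe*, and put $h=Av$. Since $A$ is symmetric,

$$\langle g(z+v),v\rangle=\langle b,v\rangle+Q(v)+\langle h,z\rangle.$$

This quantity is constant on the hyperplane $h^\perp$. So if $z\in h^\perp$ and $u=\mathsf N(g(z+v))$, then $u/\langle u,v\rangle$ equals $g(z)+h$ divided by a number that does not depend on $z$. Projecting onto $h^\perp$ leaves the gradient of $q$ within the hyperplane, in fixed units. When $Q(v)$ is much larger than the noise, the denominator is also nearly noise-free, and errors from small batches can average out.

We do not know a direction of high curvature, and there may be none. We also cannot observe any absolute scale. Algorithm 1 therefore maintains a probe $v$ and a relative scale $r$ along with $w$. In each phase it tries to decrease $F$, to increase the curvature of the probe, and to certify that some point has a small gradient.

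Several ingredients are familiar. The hyperplane $h^\perp$ is the conjugate hyperplane of conjugate direction methods (Powell, 1964). Wang et al. (2026) also infer the direction of a Hessian-vector product from gradient directions on either side of a point. Running momentum until a threshold is reached, and otherwise averaging the iterates, follows Li and Lin (2023). We analyze that loop through the leapfrog energy (see Hairer et al., 2003).

In the algorithm, $U(z;n)$ is the response to a fresh query at $w+Dz$ with batch size $\lceil n\rceil$, and $U(z)=U(z;B)$. The test $z\prec z'$ makes one query and succeeds if $\langle U(\frac{z+z'}2),z-z'\rangle<0$.

---

**Algorithm 1: Direction-only Acceleration With Noise (DAWN)**

Set $B=\max(1,\lceil\sigma^2/\epsilon^2\rceil)$, $T=\lceil R/(D\epsilon)\rceil$ and $r_{\max}=2^{-7}$. Let $r_{\min}$ be the largest power of two with $r_{\min}\le r_{\max}$ and $r_{\min}^2LD\le\epsilon$.

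Start from $w=w_1$, any unit vector $v$, and $r=r_{\max}$. Repeat the following phase $T$ times.

1. **Hyperplane.** Set $u_0=U(0)$, $u_\pm=U(\pm v)$, $\nu=\mathsf N(u_+-u_-)$ and $P=I-\nu\nu^\top$.

2. **Momentum.** Set $K=1/(32r)$ and $z_1=m_0=0$. For $k=1,\dots,K$:
   - Set $u=U(z_k+v;B/K)$ and $s_k=Pu/\langle u,v\rangle$, or $s_k=0$ if $\langle u,v\rangle\le0$.
   - Set $m_k=m_{k-1}-\tau_ks_k$, with the largest $\tau_k\in(0,1]$ for which $\|m_k\|\le r$.
   - If $\|m_k\|=r$, leave the loop. Otherwise set $z_{k+1}=z_k+m_k$.

   Let $\ell$ be the last value of $k$. Set $\bar z=\frac1\ell\sum_{k=1}^\ell z_k$ and $\tilde z=z_\ell+m_\ell/2$.

3. **Line search.** Let $\delta_j=(4/3)^jr^2$, and let $J$ be the least integer with $\delta_J\ge2r$. Start from $y=\bar z$. For $j=J,\dots,1$, set
$$y\leftarrow y-\tfrac14\delta_j\operatorname{sign}\big(\langle U(y;(3/4)^jB),v\rangle\big)\,v.$$

4. **Certificate.** The phase *passes* if $\langle U(y+100r^2v),U(y-100r^2v)\rangle\le0$.
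   - If it passes, record $w+Dy$ and set $r^+=\max(r/2,r_{\min})$.
   - If it fails and $r=r_{\max}$, record $w$ and set $r^+=r$.
   - If it fails and $r<r_{\max}$, set $r^+=2r$.

5. **New point.** Start from $z^+=0$. For each $z$ in $Z=(-ru_0,\ (v-u_+)/2,\ \tilde z)$, replace $z^+$ by $z$ if $z\prec z^+$.

6. **New probe.** Start from $v^+=v$. For each $v'$ in $V=(u_0,\ \mathsf N(v+u_+),\ \mathsf N(m_\ell))$, replace $v^+$ by $v'$ if both $v^+\prec v'$ and $-v^+\prec-v'$.

7. Set $(w,v,r)\leftarrow(w+Dz^+,v^+,r^+)$.

Return a uniformly random entry $\hat w$ of the list of recorded points.

---

**Theorem 2.** *Suppose (A1)–(A4) hold and $0<\epsilon\le\min(L^2/\rho,\rho R/L)$. Then Algorithm 1 guarantees $\mathbb E\|\nabla F(\hat w)\|\le C\epsilon$. On every run it uses*

$$O\left(\frac{RL^{1/2}\rho^{1/4}}{\epsilon^{7/4}}\right)\text{ queries}\qquad\text{and}\qquad O\left(\frac{RL^{1/2}\rho^{1/4}}{\epsilon^{7/4}}+\frac{R\rho^{1/2}\sigma^2}{\epsilon^{7/2}}\right)\text{ samples.}$$

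*The constant $C$ and the hidden constants are absolute.*

The proof rests on three lemmas about a single phase. The first collects all the noise of the phase into one random variable. The other two hold for every outcome of the samples. Throughout, we write

$$h=Av,\qquad\lambda=\max(Q(v),0),\qquad\gamma=r^2\lambda.$$

The number $\gamma$ is the gradient size that the phase is aiming for, although the algorithm does not know it.

The points $z_k$ and $\tilde z$ have norm at most $Kr=1/32$, and the line search moves a total distance of at most $\delta_J<3r$. So every query has $\|z\|\le33/32$. By (2), its response is $\mathsf N(g(z)+e+\zeta)$, where $\|e\|\le\epsilon$ and $\zeta$ is the minibatch noise.

Write $\zeta_k$ for the noise in step 2 and $\zeta_j'$ for the noise in step 3. The other steps make at most 14 queries, all with batch size $B$. Let $M$ be the largest noise norm among them.

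Let $\hat m_k$ be the projection of $m_{k-1}-Pg(z_k)/\lambda$ onto the ball of radius $r$, with $\hat m_k=0$ if $\lambda=0$. This is a noise-free prediction of $m_k$. Put $c_k=(m_{k-1}+\hat m_k)/(2r)$, and define

$$\mathcal E=\epsilon+M+\frac1K\Big(\sum_{k=1}^\ell\|\zeta_k\|^2\Big)^{1/2}+\frac1K\Big\|\sum_{k=1}^\ell\zeta_k\Big\|+\frac1K\Big|\sum_{k=1}^\ell\langle\zeta_k,c_k\rangle\Big|+\sum_{j=1}^J\Big(\frac34\Big)^j\|\zeta_j'\|.\tag{3}$$

In particular, each query outside steps 2 and 3 returns the direction of a vector within distance $\mathcal E$ of $g(z)$.

**Lemma 3.** *Conditionally on the earlier phases, $\mathbb E[\mathcal E]\le15\epsilon$.*

*Proof.* The noise of a batch of size at least $\theta B$ has conditional mean zero and conditional second moment at most $\epsilon^2/\theta$. Hence $\mathbb E[M]\le\sqrt{14}\,\epsilon$ and $\mathbb E\sum_{k\le\ell}\|\zeta_k\|^2\le K^2\epsilon^2$.

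The event $\{k\le\ell\}$ and the vector $c_k$ are determined before $\zeta_k$ is drawn, and $\|c_k\|\le1$. By orthogonality of martingale differences and Jensen's inequality, each of the three terms of (3) involving $\zeta_k$ has expectation at most $\epsilon$. The last term has expectation at most $\epsilon\sum_{j\ge1}(3/4)^{j/2}\le6.5\epsilon$. ∎

We measure the progress of the phase, with an allowance for noise, by

$$\Gamma=-q(z^+)+Q(v^+)-Q(v)+19\mathcal E.$$

The next lemma shows that when $\Gamma$ is small, the gradient $b$ is small compared with $\lambda$ and the probe is close to an eigenvector.

**Lemma 4.** *We have $\Gamma\ge\mathcal E$ and $Q(v^+)+\epsilon\le\lambda+\Gamma$. Moreover,*

$$q(z)\ge-\Gamma\quad(z\in Z),\qquad Q(v')\le\lambda+4\|b\|+\Gamma\quad(v'\in V),\tag{4}$$

$$r\|b\|\le\tfrac34\gamma+2\Gamma,\qquad\|h\|\le\lambda+8\|b\|+5\Gamma.\tag{5}$$

*Proof.* Let $z,z'$ lie in the unit ball. Since $q$ is quadratic, $q(z)-q(z')=\langle g(\frac{z+z'}2),z-z'\rangle$. So $q(z)\le q(z')+2\mathcal E$ if the test $z\prec z'$ succeeds, and $q(z)\ge q(z')-2\mathcal E$ if it does not.

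Step 5 has three rounds, so it ends with $q(z^+)\le q(z)+6\mathcal E$ for $z=0$ and for all $z\in Z$. Thus $\Gamma'=6\mathcal E-q(z^+)$ is nonnegative, and $q\ge-\Gamma'$ on $Z$.

For step 6, note that $Q(x)=q(x)+q(-x)$. A replacement therefore lowers $Q(v^+)$ by at most $4\mathcal E$. If $v'$ is rejected, then $q(\pm v')\le q(\pm v^+)+2\mathcal E$ for one choice of sign, which gives $Q(v')\le Q(v^+)+4\|b\|+4\mathcal E$ at that moment. After three rounds, $\Gamma''=Q(v^+)-Q(v)+12\mathcal E$ is nonnegative, and $Q\le Q(v)+4\|b\|+\Gamma''$ on $V$. Since $\Gamma=\Gamma'+\Gamma''+\mathcal E$, this proves everything up to (4).

For (5) we use the inequality $\langle a,\mathsf N(a+e)\rangle\ge\|a\|-2\|e\|$. Applying it to $u_0$ and using (4),

$$-\Gamma\le q(-ru_0)\le-r(\|b\|-2\mathcal E)+\tfrac{r^2}2(\lambda+4\|b\|+\Gamma).$$

As $r\le2^{-7}$ and $\mathcal E\le\Gamma$, rearranging gives the first bound.

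Applying the same inequality to $u_+$ gives $\langle h,u_+\rangle\ge\|h\|-2\|b\|-2\mathcal E$. On the other hand, (4) gives $Q(z)=2q(z)-2\langle b,z\rangle\ge-2\Gamma-2\|b\|$ for $z=(v-u_+)/2$. Therefore

$$\langle h,u_+\rangle=Q\Big(\frac{v+u_+}2\Big)-Q\Big(\frac{v-u_+}2\Big)\le(\lambda+4\|b\|+\Gamma)+(2\Gamma+2\|b\|).$$

The second bound follows. ∎

We next interpret the certificate. Its two responses are the directions of vectors $a_\pm$ within distance $\mathcal E$ of $g(y)\pm100r^2h$. From $4\langle a_+,a_-\rangle=\|a_++a_-\|^2-\|a_+-a_-\|^2$ we obtain

$$\begin{aligned}\|g(y)\|&\le100r^2\|h\|+2\mathcal E&&\text{if the phase passes,}\\ \|g(y)\|&\ge100r^2\|h\|-2\mathcal E&&\text{if it fails.}\end{aligned}\tag{6}$$

The main lemma says that a phase can fail only if $\Gamma$ is at least of order $\gamma$.

**Lemma 5.** *If $\gamma\ge8\Gamma$, then the phase passes.*

*Proof.* The hypothesis and Lemma 4 give $\lambda=Q(v)>0$ and

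$$\epsilon\le\mathcal E\le\gamma/8,\qquad\|b\|\le r\lambda,\qquad\lambda\le\|h\|\le1.1\lambda.$$

We use $r\le2^{-7}$ and $Kr=1/32$ throughout.

*The hyperplane is accurate.* Write $u_\pm=\mathsf N(x_\pm)$, where $\|x_\pm-(b\pm h)\|\le\mathcal E$. By the choice of $P$, the vectors $Pu_+$ and $Pu_-$ have a common value $\bar u$. Hence

$$P(x_+\pm x_-)=(\|x_+\|\pm\|x_-\|)\,\bar u.$$

The triangle inequality gives $\big|\|x_+\|-\|x_-\|\big|\le\|x_++x_-\|$ and $\|x_+\|+\|x_-\|\ge\|x_+-x_-\|$. It follows that $\|P(x_+-x_-)\|\le\|x_++x_-\|^2/\|x_+-x_-\|$, and so

$$\|Ph\|\le\mathcal E+\frac{(\|b\|+\mathcal E)^2}{\lambda-\mathcal E}\le2\gamma.\tag{7}$$

Since $\lambda=\langle h,v\rangle\le\|h\|\,|\langle\nu,v\rangle|+\|Ph\|$, we also have $|\langle\nu,v\rangle|\ge0.9$.

*The loop sees gradients in fixed units.* The $k$th response in step 2 is the direction of $x_k=g(z_k)+h+e_k+\zeta_k$, where $\|e_k\|\le\epsilon$. All $z_k$ and $m_k$ lie in the range of $P$, so

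$$\lambda_k:=\langle x_k,v\rangle=\lambda+\langle b,v\rangle+\langle Ph,z_k\rangle+\langle e_k+\zeta_k,v\rangle.$$

By (3), $\|\zeta_k\|\le K\mathcal E\le r\lambda/256$. Together with (7), this gives $|\lambda_k-\lambda|\le2r\lambda$. In particular $\lambda_k>0$, so $s_k=Px_k/\lambda_k$. That is,

$$\lambda_ks_k=Pg(z_k)+P\zeta_k+\omega_k,\qquad\|\omega_k\|\le3\gamma.\tag{8}$$

Whenever $\tau_k=1$ we have $\|s_k\|\le2r$, and hence

$$\|\lambda s_k-Pg(z_k)-P\zeta_k\|\le7\gamma.\tag{9}$$

This applies to every $k<\ell$, because $\tau_k<1$ forces $\|m_k\|=r$.

*The accumulated noise is small.* Projection onto a ball is nonexpansive, so (9) gives $\|m_k-\hat m_k\|\le\|\zeta_k\|/\lambda+7r^2$ for $k<\ell$. For $k=\ell$ we use $\|m_\ell-\hat m_\ell\|\le2r$. Writing $m_{k-1}+m_k=2rc_k+(m_k-\hat m_k)$ and applying (3) and Cauchy–Schwarz,

$$\Big|\sum_{k=1}^\ell\langle\zeta_k,m_{k-1}+m_k\rangle\Big|\le2rK\mathcal E+\frac{K^2\mathcal E^2}\lambda+7r^2K^{3/2}\mathcal E+2rK\mathcal E\le\frac{\mathcal E}4\le\frac\gamma{32}.\tag{10}$$

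*The momentum never reaches norm $r$.* Suppose that $\|m_\ell\|=r$. The identity

$$q\Big(z_k+\frac{m_k}2\Big)-q\Big(z_k-\frac{m_{k-1}}2\Big)=\frac12\langle g(z_k),m_{k-1}+m_k\rangle+\frac{Q(m_k)-Q(m_{k-1})}8$$

telescopes in $k$. Substituting (8) and $s_k=(m_{k-1}-m_k)/\tau_k$ yields

$$2q(\tilde z)=\frac{Q(m_\ell)}4+\sum_{k=1}^\ell\frac{\lambda_k}{\tau_k}\big(\|m_{k-1}\|^2-\|m_k\|^2\big)-\sum_{k=1}^\ell\langle\zeta_k+\omega_k,m_{k-1}+m_k\rangle.$$

By (4), the first term is at most $\frac14r^2(\lambda+4\|b\|+\Gamma)\le\frac9{32}\gamma$.

In the first sum only $\tau_\ell$ can differ from one. Its term is negative, so replacing $\tau_\ell$ by one gives an upper bound. Replacing each $\lambda_k$ by $\lambda$ then shows that this sum is at most $-\lambda r^2+K(2r\lambda)r^2=-\frac{30}{32}\gamma$.

By (8) and (10), the last sum has absolute value at most $\frac1{32}\gamma+K(3\gamma)(2r)=\frac7{32}\gamma$. Altogether $q(\tilde z)\le-\frac7{32}\gamma<-\Gamma$, which contradicts (4).

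Therefore $\ell=K$, all $\tau_k$ equal one, and $\sum_ks_k=-m_K$. As $g$ is affine, averaging (9) gives

$$\|Pg(\bar z)\|\le\frac{\lambda r}K+\mathcal E+7\gamma\le40\gamma.\tag{11}$$

*The line search corrects the remaining coordinate.* Let $\phi(y)=\langle g(y),v\rangle/\lambda$, so that $\phi(y+\alpha v)=\phi(y)+\alpha$. Initially, $|\phi(\bar z)|\le(\|b\|+\|Ph\|\|\bar z\|)/\lambda\le2r\le\delta_J$.

Suppose that $|\phi(y)|\le\delta_j$ before round $j$. The round observes the sign of $\phi(y)$ plus an error of size at most

$$\frac{\epsilon+\|\zeta_j'\|}\lambda\le\Big(\frac43\Big)^j\frac{\mathcal E}\lambda\le\frac{\delta_j}8.$$

If $|\phi(y)|>\delta_j/2$, the sign is correct and $|\phi(y)|$ falls by $\delta_j/4$. Otherwise $|\phi(y)|$ rises by at most $\delta_j/4$. In both cases it ends at most $\frac34\delta_j=\delta_{j-1}$.

The final point thus satisfies $|\langle g(y),v\rangle|\le\lambda\delta_0=\gamma$. By (7) and (11), it also satisfies $\|Pg(y)\|\le40\gamma+3r\|Ph\|\le41\gamma$. Since $|\langle\nu,v\rangle|\ge0.9$, these two bounds give $|\langle g(y),\nu\rangle|\le42\gamma/0.9\le47\gamma$. Hence

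$$\|g(y)\|\le88\gamma<100r^2\|h\|-2\mathcal E,$$

and the phase passes by (6). ∎

It remains to add up the phases. A potential that rewards the curvature of the probe pays for all changes of probe at once, which is how we avoid logarithmic factors.

*Proof of Theorem 2.* We index the quantities of phase $t$ by $t$, and define

$$\Phi_t=\frac{F(w_t)}D-Q_t(v_t).$$

Each phase moves $w$ by at most $D$, so $\|A_{t+1}-A_t\|\le\rho D^2=\epsilon$. With (2), this gives $\Phi_{t+1}-\Phi_t\le-\Gamma_t+21\mathcal E_t$. We have $\Phi_1\le R/D+LD$ and $\Phi_{T+1}\ge-LD$, and the condition on $\epsilon$ gives $LD\le R/D\le T\epsilon$. By Lemma 3,

$$\mathbb E\sum_{t=1}^T\Gamma_t\le3T\epsilon+21\cdot15\,T\epsilon=318\,T\epsilon.\tag{12}$$

Next we bound the targets $\gamma_t$. Lemma 4 and $\|A_{t+1}-A_t\|\le\epsilon$ give $\lambda_{t+1}\le\lambda_t+\Gamma_t$. There are three cases.

- If phase $t$ passes and $r_t>r_{\min}$, then $\gamma_{t+1}\le\gamma_t/4+\Gamma_t$.
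- If it passes and $r_t=r_{\min}$, then $\gamma_{t+1}\le r_{\min}^2LD\le\epsilon\le\Gamma_t$.
- If it fails, then $\gamma_t<8\Gamma_t$ by Lemma 5, so $\gamma_{t+1}\le4\gamma_t+\Gamma_t\le33\Gamma_t$.

In every case $\gamma_{t+1}\le\gamma_t/4+33\Gamma_t$. Summing, and using $\gamma_1\le r_{\max}^2LD$,

$$\sum_{t=1}^T\gamma_t\le T\epsilon+44\sum_{t=1}^T\Gamma_t.\tag{13}$$

Now consider a recorded point. If its phase passes, then (2), (5) and (6) bound its gradient norm by $100r^2\|h\|+3\Gamma\le105\gamma+16\Gamma$. If its phase fails, then $r=2^{-7}$, and (5) bounds its gradient norm $\|b\|$ by $96\gamma+256\Gamma$.

A phase that records nothing doubles $r$. Since $r$ starts at its maximum, there are no more doublings than halvings, and every halving records a point. So on every run at least $T/2$ points are recorded. By (12) and (13),

$$\mathbb E\|\nabla F(\hat w)\|\le\frac2T\,\mathbb E\sum_{t=1}^T(105\gamma_t+256\Gamma_t)\le C\epsilon.$$

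Finally, a phase makes at most $14+K+J$ queries and draws at most $18B+K+J$ samples. The conditions on $\epsilon$ give $R/(D\epsilon)\ge LD/\epsilon\ge1$. Hence

$$K+J=O(1/r_{\min})=O\big(L^{1/2}(\rho\epsilon)^{-1/4}\big),\qquad T=O\big(R\rho^{1/2}\epsilon^{-3/2}\big).$$

Multiplying gives both cost bounds. ∎

## 4 Constant Batch Sizes and Heavy Tails

Algorithm 1 mixes a few large batches with many smaller ones, whereas NIGT attains $O(\epsilon^{-7/2})$ with a single batch size. Without magnitudes, varying the batch size is necessary.

We use Theorem 3.1 of Zhang et al. (2026). It provides absolute constants $c,c'>0$ such that the following holds whenever $\epsilon\le cL^2/\rho$ and $R\rho^{1/2}\epsilon^{-3/2}\ge c'$. In some finite dimension, consider any randomized algorithm with exact values and gradients that achieves $\|\nabla F(\hat w)\|\le\epsilon$ with probability at least $2/3$ on every $F$ satisfying (A1), (A2) and (A4). Then it makes at least $cRL^{1/2}\rho^{1/4}\epsilon^{-7/4}$ queries in the worst case.

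**Theorem 6.** *Let $\epsilon\le\sigma$ be sufficiently small in terms of $R$, $L$ and $\rho$. Consider direction-only algorithms that use one batch size, fixed before the run. The optimal worst-case number of samples for finding an $\epsilon$-critical point under (A1)–(A4), over all dimensions, is*

$$\Theta\left(\frac{RL^{1/2}\rho^{1/4}\sigma^2}{\epsilon^{15/4}}\right).$$

*Proof.* For the upper bound, run Algorithm 1 at accuracy $\epsilon/C$ and give every query batch size $B$. Lemma 3 used only lower bounds on the batch sizes, so the accuracy and query bounds of Theorem 2 still hold.

For the lower bound, Theorem 1 forces the batch size to exceed $\sigma^2/(162\epsilon^2)$ in every dimension. By Markov's inequality, the output has gradient norm at most $3\epsilon$ with probability at least $2/3$. Noiseless problems satisfy (A3), and on them one exact gradient simulates a direction query. The cited theorem therefore forces $\Omega(RL^{1/2}\rho^{1/4}\epsilon^{-7/4})$ queries, each with the same batch size. ∎

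The noise enters the proof of Theorem 2 only through Lemma 3, so the method also tolerates infinite variance.

**Theorem 7.** *Replace the variance bound in (A3) by $\mathbb E\|\nabla f(w,\xi)-\nabla F(w)\|^p\le\sigma^p$ for some $p\in(1,2]$. With $B=\max(1,\lceil(\sigma/\epsilon)^{p/(p-1)}\rceil)$, Theorem 2 holds with the sample bound*

$$O\left(\frac{RL^{1/2}\rho^{1/4}}{\epsilon^{7/4}}+\frac{R\rho^{1/2}}{\epsilon^{3/2}}\Big(\frac\sigma\epsilon\Big)^{p/(p-1)}\right).$$

*Theorem 1 holds for every positive integer $\bar B\le(\sigma/(36\epsilon))^{p/(p-1)}$.*

The exponent of $\epsilon$ in the noise term is the one that Cutkosky and Mehta (2021) obtained from whole gradients by adding clipping to NIGT. Appendix A contains the proof.

## 5 Conclusion and Future Work

On second-order smooth objectives, hiding the magnitude of every minibatch gradient costs only constant factors in samples and in queries. Magnitudes are needed for small batches: without them some batches must have size of order $\sigma^2/\epsilon^2$, and using one batch size throughout costs a further factor of order $\epsilon^{-1/4}$.

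These are complexity results. Our constants are large, and we have not tested the algorithm in practice. It also needs to know $\sigma$, and we do not know whether a direction-only method can adapt to the noise level as the adaptive variant of NIGT does.

Two other questions remain open. Practical optimizers often normalize each layer separately, which hides one magnitude per layer and would seem to require several probes. It is also unclear whether directions still suffice for the optimal rates under third-order smoothness, where the useful step length exceeds the range of the quadratic model.

## A Proof of Theorem 7

For real martingale differences $X_i$ and $1\le p\le2$, von Bahr and Esseen (1965) proved that $\mathbb E|\sum_iX_i|^p\le2\sum_i\mathbb E|X_i|^p$. The same inequality holds in $\mathbb R^d$. To see this, apply it to $\langle X_i,G\rangle$ for an independent standard Gaussian vector $G$, and note that $\mathbb E_G|\langle x,G\rangle|^p$ is a fixed multiple of $\|x\|^p$.

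It follows that the noise of a batch of size at least $\theta B$ satisfies, conditionally on the past,

$$\mathbb E\|\zeta\|^p\le2\sigma^p(\theta B)^{1-p}\le2\epsilon^p\theta^{1-p}.$$

In particular, $\mathbb E\sum_{k\le\ell}\|\zeta_k\|^p\le2K^p\epsilon^p$. We now bound the random terms of (3) by Jensen's inequality.

- We have $\mathbb E[M]\le28^{1/p}\epsilon\le28\epsilon$.
- The $\ell_2$ norm of a sequence is at most its $\ell_p$ norm, so the square-root term has expectation at most $2\epsilon$.
- A second use of the martingale inequality bounds the expectation of each of the two martingale terms by $4\epsilon$.
- The line search term has expectation at most $2\epsilon\sum_{j\ge1}(3/4)^{j/p}\le13\epsilon$.

Hence $\mathbb E[\mathcal E]\le52\epsilon$. Using this in place of Lemma 3 changes only the constant in (12), and the cost bounds follow with the new value of $B$.

For the lower bound, keep the problems from the proof of Theorem 1. Their noise is $(2\bar B\xi-1)(F_\pm'+6\epsilon)$, whose $p$th absolute moment is at most

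$$(9\epsilon)^p\big((2\bar B)^{p-1}+1\big)\le(36\epsilon)^p\bar B^{p-1}\le\sigma^p.$$

The rest of that proof is unchanged. ∎
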